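# Enforcing Browser Anonymity against a Tracker that Sees the Whole Crowd, Using Secret Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Besson, Bielova and Jensen counter fingerprinting by randomising browser configurations. Their linear program guarantees $t$-privacy: a visit, seen alone, cannot be attributed to any user with probability above $t$. A tracker that sees all visits can defeat this guarantee by counting. We restore it up to a constant factor, for every user and every outcome, using only configuration switches that the original mechanism uses. We assume that each user visits once, that visits are seen in random order, and that users share randomness hidden from the tracker.

Every $t$-private channel then yields a mechanism with threshold $(8+o(1))t$ as $t\to0$, whatever the number of users. Threshold $(90+o(1))t$ is reached in expected polynomial time. For $\delta\ge\sqrt t$, threshold $O(t/\delta)$ is compatible with keeping a fraction $1-\delta$ of every user's usability, and the order $1/\delta$ is optimal for fixed $\delta$ and small $t$. In contrast, $k$-anonymity and independent randomisation must sometimes lose a factor $\Omega(\log(1/t))$. The results hold for any given deterministic program, and for all programs at once if the randomised configurations are themselves $t$-private.

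**Key-words:** privacy enforcement, web tracking, re-identification, rounding of linear programs

## 1 Introduction

Besson, Bielova and Jensen [5] model a fingerprinting defence as a channel from user identities to script outputs. They require that no output point to an identity with probability above a threshold $t$. A linear program then finds the most usable such channel among those that avoid infeasible switches, such as emulating another operating system. The worst-case form of the requirement is deliberate, since an average would neglect users with rare configurations.

This guarantee concerns one visit. A tracker that sees everybody's visit can also reason by elimination.

**Example 1.** Take $k\ge2$ groups of $k+1$ users, and one more user $\star$. In group $g$, two users always output $a_g$. The other $k-1$ output $b_g$ with probability $1/k$ and $a_g$ otherwise. User $\star$ outputs $b_g$ for a uniform $g$. This channel is $1/k$-private.

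Let the users randomise independently. Exactly one group has $k+2$ visits, so the tracker learns the $g$ chosen by $\star$. With probability $(1-1/k)^{k-1}\ge1/e$, only one visit shows $b_g$, and $\star$ is identified with certainty.

We ask what the linear program says about this stronger tracker. We prove that it determines the best enforceable threshold up to an absolute constant.

### 1.1 Anonymity in a crowd

The classical protection against elimination is $k$-anonymity [17]: users form groups of at least $k$ with identical outputs. Under feasibility constraints, forming groups is a covering problem and can cost a logarithmic factor in $k$.

Wong *et al.* [20] observe that groups are unnecessary. It suffices to fix the multiset of outputs and draw secretly among several ways of assigning them to users. Ikarashi *et al.* [12] likewise bound the probability of identification given a whole randomised table. We adopt this notion and call it *crowd privacy*. To our knowledge, it was not known that it can be achieved under arbitrary feasibility constraints within a constant factor of the single-visit optimum.

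### 1.2 Attacker model and assumptions

Each user visits once, and the tracker sees all outputs in uniformly random order. It knows each user's true configuration and the mechanism, and its computing power is unbounded. The users share random bits that the tracker does not know. In particular, no user colludes with the tracker. As in [5], the mechanism is designed for a known population. Running times refer to explicitly given rational matrices.

### 1.3 Organisation of the paper

Section 2 gives background and Section 3 the model. Section 4 states the results. Section 5 reduces them to a rounding problem, which Section 6 solves. Section 7 applies them to fingerprinting programs, and Section 8 discusses earlier work. Proofs omitted from the text are in the Appendix.

### 1.4 Contributions

Under the assumptions above, we obtain:

- A conversion of any $t$-private channel into a crowd $(8+o(1))t$-private mechanism that gives no user a new output. The constant cannot be less than 2, and $90+o(1)$ is achieved in expected polynomial time.
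- For $\sqrt t\le\delta\le1$, a conversion with threshold $O(t/\delta)$ that retains a fraction $1-\delta$ of every entry of the channel.
- A lower bound $\Omega(\min\{1/\delta,\log(1/t)\})$ on the factor lost by any such conversion.
- A proof that independent randomisation achieves no better crowd threshold than $k$-anonymity, so that coordination is necessary.

## 2 Background on channels and rounding

A *channel* is a nonnegative matrix $C$ whose rows, indexed by a finite set $I$ of users, sum to 1. Its columns are indexed by a finite set $O$ of outputs. The *mass* of a column is the sum of its entries.

**Definition 1** ($t$-privacy [5])**.** A channel is *$t$-private* if $C[i,o]\le t\sum_jC[j,o]$ for all $i,o$.

**Definition 2.** A channel is *integral* if every column has integer mass. A channel $C'$ is *supported by* $C$ if $C'[i,o]>0$ implies $C[i,o]>0$.

Adding columns together preserves both $t$-privacy and integrality.

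Besides Hall's theorem, max-flow min-cut and Chernoff bounds, we use three published results.

- *Beck–Fiala* [4]. Rational numbers attached to sets of size at most $k$ can each be rounded up or down, in polynomial time, so that the sum over the sets containing any given point changes by at most $k$.
- *Local lemma* [15]. Let bad events be determined by independent variables. Suppose each has probability at most $\pi$ and shares variables with at most $d$ others, where $e\pi(d+1)\le1$. Then an assignment avoiding them all exists, and resampling finds one in polynomially many expected steps.
- *Alon–Friedland–Kalai* [2]. For a prime $p$, a loopless multigraph with $n$ vertices and more than $(p-1)n$ edges has a nonempty edge set in which every degree is divisible by $p$.

## 3 Modeling a tracker that sees the crowd

A *scheme* is a random vector $Z=(Z_i)_{i\in I}$ of outputs. Its *marginal channel* has entries $\Pr[Z_i=o]$. A scheme is supported by $C$ if its marginal channel is. The tracker sees the *table*, which lists the $Z_i$ in uniformly random order.

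**Definition 3** (Crowd privacy)**.** A scheme is *crowd $t$-private* if, given any table of positive probability, each position belongs to each user with probability at most $t$.

Let $x_o$ count the occurrences of $o$ in the table. By symmetry, a position showing $o$ belongs to user $i$ with probability

$$\Pr[Z_i=o\mid x]\,/\,x_o. \tag{1}$$

In particular, a deterministic scheme is crowd $1/k$-private exactly when it is $k$-anonymous.

## 4 Crowd privacy and usability

We first show that independent randomisation does not help. The example in the second assertion is a standard integrality gap for set cover.

**Theorem 1** (Independent schemes)**.** *If a crowd $t$-private scheme with independent coordinates is supported by $C$, then so is a deterministic one. For infinitely many $k$, there is a $1/k$-private channel for which all such schemes have $t\ge(\log_2k)/(4k)$.*

Shared randomness removes the logarithm.

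**Theorem 2** (Enforceability)**.** *For each $\alpha>0$ there is $t_\alpha>0$ such that every $t$-private channel with $t\le t_\alpha$ supports*

- *a crowd $(8+\alpha)t$-private scheme;*
- *a crowd $(90+\alpha)t$-private scheme that can be sampled in expected polynomial time.*

*The number $t_\alpha$ does not depend on $|I|$ or $|O|$.*

**Example 2.** The constant cannot be less than 2. In any scheme supported by the channel of Example 1, the table reveals the group $g$ of $\star$. The tracker then knows one user who outputs $b_g$ and one who outputs $a_g$. These outputs occur $k+2$ times in total, so by (1) the threshold is at least $2/(k+2)$.

In [5], the usability of a user is the probability of keeping the true configuration. We preserve every entry of the channel, which covers this measure and every other nonnegative linear one.

**Theorem 3** (Usability)**.** *There is an absolute constant $K$ such that, for $\sqrt t\le\delta\le1$, every $t$-private channel $C$ supports a crowd $(Kt/\delta)$-private scheme with*

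$$\Pr[Z_i=o]\ge(1-\delta)\,C[i,o]\qquad\text{for all }i,o. \tag{2}$$

*The scheme can be sampled in expected polynomial time.*

**Theorem 4** (Optimality)**.** *Let $k\ge16$ be an integer and $\ell=\lfloor(\log_2k)/4\rfloor$. There is a $1/k$-private channel such that, for every $\delta\in[0,1]$, any supported crowd $t'$-private scheme satisfying (2) has*

$$t'\ge\frac1k\cdot\frac1{2\delta+2/\ell+k^{-1/2}}.$$

Thus the order $1/\delta$ is optimal for $\delta\ge1/\log_2k$. At $\delta=0$, the theorem shows that no constant factor is compatible with keeping the marginals exactly.

## 5 Reduction to integral channels

If the counts $x_o$ never vary, counting reveals nothing. This is possible when the channel is integral, by the Birkhoff–von Neumann argument that also underlies [20].

**Lemma 1.** *(a) The marginal channel of a crowd $t$-private scheme is $t$-private.*

*(b) Let $C'$ be an integral $t$-private channel, possibly drawn at random. In expected polynomial time one can draw $Z$ with $\Pr[Z_i=o\mid C']=C'[i,o]$, so that $Z$ is crowd $t$-private even if $C'$ is disclosed.*

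Theorem 2 therefore follows from a statement about matrices.

**Proposition 1** (Rounding)**.** *For each $\alpha>0$ and all $t\le t_\alpha$, every $t$-private channel supports an integral $(8+\alpha)t$-private channel. A supported integral $(90+\alpha)t$-private channel can be computed in expected polynomial time.*

For $t>t_1$, any supported deterministic channel is integral and 1-private. Hence there is an absolute constant $K_1$ such that a supported integral $K_1t$-private channel can be computed for every $t$.

## 6 Enforcement algorithm

To make a column's mass an integer, we move weight to other columns through users they have in common. Example 1 shows the obstacle: parts of the channel may be too weakly connected to exchange enough weight. We therefore cut the channel into well-connected blocks, make the total mass of each block an integer, and then round inside the blocks.

Fix $\varepsilon\in(0,1/10)$ and let $k=\lfloor1/t\rfloor$ be large enough in terms of $\varepsilon$. Choose a prime $p\in[k^{1/4},2k^{1/4}]$ and put $L=2p-1$.

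### 6.1 A sparse list of sets

An *admissible set* is a set $B$ of $k$ users with a label $o(B)$ such that $C[i,o(B)]>0$ for all $i\in B$. Lists of sets may contain repetitions.

**Lemma 2.** *In expected polynomial time one can compute*

1. *weights $w_B\ge0$ on admissible sets with $C[i,o]=\sum_{B\ni i,\ o(B)=o}w_B$;*
2. *a list $\mathcal B$ of admissible sets in which each user occurs between $L$ and $(1+\varepsilon)L$ times.*

### 6.2 Rounding a well-connected channel

Write $\mathrm{net}(v)$ for outdegree minus indegree. The next lemma is a form of the weak circular flow theorem of Thomassen [19]. Lovász, Thomassen, Wu and Zhang [13] prove existence with connectivity $3q-3$. We give a version of their argument that makes the running time explicit.

**Lemma 3.** *Let $q$ be odd, let $G$ be an $8q$-edge-connected multigraph, and let integers $\beta(v)$ sum to $0$ modulo $q$. An orientation with $\mathrm{net}(v)\equiv\beta(v)\pmod q$ for all $v$ can be found in polynomial time.*

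For a set $F$ of columns, write $X[i,F]=\sum_{a\in F}X[i,a]$.

**Lemma 4** (Balancing)**.** *Let $X$ be a channel, let $0<\lambda\le1$, and let numbers $y_a$, one per column, have an integer sum. Suppose that every partition of the columns into nonempty parts $F',F''$ satisfies*

$$\sum_iX[i,F']\,X[i,F'']\ge10/\lambda.$$

*Then one can compute in polynomial time a channel $X'$ with $|X'-X|\le\lambda X$ entrywise, such that every $y_a+\sum_iX'[i,a]$ is an integer.*

### 6.3 Blocks and residents

**Lemma 5.** *In polynomial time one can partition $\mathcal B$ into blocks, give the blocks disjoint sets of users called residents, and give each resident a home, which is a set of its block containing it. For every block $F$:*

1. *each set of $F$ contains at least $(\frac12-\varepsilon)k$ residents of $F$;*
2. *each home is the home of at least $(\frac12-\varepsilon)k$ residents;*
3. *for each partition of $F$ into two nonempty parts, at least $\varepsilon k/(2L)$ residents of $F$ belong to sets of both parts.*

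### 6.4 Guests

The users who are resident in no block are *guests*. Each guest keeps exactly $L$ of its sets, which may lie in many blocks. Putting a guest entirely on one set is expensive, because that set then needs mass of order $k$. The next lemma does so only a bounded number of times per block.

**Lemma 6.** *Let $(D,\gamma)$ be $(1,2)$ or $(40,4)$. Each guest can distribute weight 1 over its sets so that:*

1. *every block receives an integer total weight;*
2. *at most $D$ guests per block are designated as whole, and each puts all its weight on one set of that block;*
3. *every other guest puts at most $\gamma/L$ on each set.*

*For $(D,\gamma)=(40,4)$ the weights can be computed in polynomial time.*

### 6.5 Assembling the channel

*Proof of Proposition 1.* We build a channel with one column per set of $\mathcal B$. The guests use the weights of Lemma 6. Put

$$\rho=\frac1{1+D+\gamma},\qquad\eta=\frac{\rho\gamma}{(1+\varepsilon)L}.$$

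A resident of block $F$ distributes its weight as follows.

- It gives $\eta$ to each set of $F$ that contains it. This uses at most $\rho\gamma$.
- It gives a further $\rho$ to each of those sets that has a whole guest. This uses at most $\rho D$.
- It gives the remainder, which is at least $\rho$, to its home.

Let $X$ be the resulting channel from the residents of $F$ to the sets of $F$. A resident belonging to both parts of a partition contributes at least $\eta/2$ to the sum in Lemma 4. By Lemma 5, that sum is at least $\varepsilon k\eta/(4L)=\Omega(\varepsilon\sqrt k)$, which exceeds $10/\varepsilon$ for large $k$. Apply Lemma 4 with $\lambda=\varepsilon$ and with $y_B$ equal to the guest weight on $B$. Once every block is treated, all columns have integer mass.

If a set is a home or has a whole guest, its entries are at most 1 and its mass is at least $(1-\varepsilon)(\frac12-\varepsilon)k\rho$. Any other set has entries at most $\gamma/L$ and mass at least $(1-\varepsilon)(\frac12-\varepsilon)k\eta$. In both cases the ratio of an entry to the mass is at most

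$$\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}\cdot\frac{2(1+D+\gamma)}k.$$

Add together the columns with equal labels. The result is integral, is supported by $C$, and obeys the same bound. Finally, $2(1+D+\gamma)$ equals 8 or 90, the parameter $\varepsilon$ is arbitrarily small, and $kt\to1$ as $t\to0$. □

### 6.6 Preserving usability

For Theorem 3, we place most users in large random groups with the right output probabilities. The users left out may have no feasible output in common. We therefore leave out a further $\Theta(\delta)$ fraction of users on purpose, chosen so that the leftover population has an $O(t/\delta)$-private channel of its own. Proposition 1 then applies to that population. The Appendix gives the details.

## 7 Enforcing crowd privacy for programs

In [5], a randomiser $R$ maps users to configurations, a program $P$ maps configurations to outputs, and a relation $\mathit{Imp}$ lists the impossible switches. The linear program maximises total usability over the $R$ that respect $\mathit{Imp}$ and make $C=RP$ a $t$-private channel.

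**Corollary 1.** *Let $P$ be deterministic and $\sqrt t\le\delta\le1$. Suppose that some joint randomisation of configurations respects $\mathit{Imp}$, has crowd $t$-private outputs, and has total usability $u$. Then, in expected polynomial time, one can sample a joint randomisation that respects $\mathit{Imp}$, has crowd $(Kt/\delta)$-private outputs, and has total usability at least $(1-\delta)u$.*

*If $P$ is the identity, the same privacy bound holds for every deterministic or probabilistic program run on each visit.*

Only the final draw of Lemma 1(b) has to be secret. All the rounding that precedes it may be public.

## 8 Related work and Discussion

### 8.1 Observing all users

Edman *et al.* [9] measure system-wide anonymity by counting perfect matchings. Carey *et al.* [6] compare an attacker who sees one report with one who sees all reports, and show that the second can be more accurate. Su *et al.* [16] bound the information that shuffled reports reveal about a target's position. These works evaluate a given system on average. We construct a mechanism that protects each user in each outcome.

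### 8.2 Relaxations of k-anonymity

Non-homogeneous generalisation [20], $k$-concealment [18], $b$-matching anonymity [7] and freeform generalisation [8] replace groups by bipartite graphs with many perfect matchings. They minimise generalisation or suppression costs. We know of no constant bound in this literature on the loss in $k$ under arbitrary feasibility constraints.

In a metric space, Aggarwal *et al.* [1] keep $k$ and double the permitted radius. A general relation $\mathit{Imp}$ offers no radius to relax. Infeld [11] shows that partitions maximise the number of perfect matchings when the anonymity graph can be chosen. Theorems 1 and 2 show that, under constraints, partitions can be worse by an unbounded factor.

### 8.3 Rounding

Sparsifying a fractional solution by sampling and the local lemma is familiar from the Santa Claus problem [3, 10]. There, a distinguished class of players must receive resources. Here, every user both needs cover and provides it. Passing to a well-connected part by repeatedly splitting along small cuts, as in Lemmas 5 and 6, goes back to Mader [14]. Our contribution is the decomposition into residents and guests, which allows the modular theorems of [2, 13, 19] to round an arbitrary private channel.

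## 9 Conclusions and further work

With secret shared randomness, the single-visit linear program determines the worst-case anonymity achievable against a tracker that sees all visits, up to a constant. Keeping a fraction $1-\delta$ of each user's usability costs a factor $\Theta(1/\delta)$ in the worst case, for fixed $\delta$ and small $t$.

The results are asymptotic: our proofs need very small $t$ before the constants 8 and 90 apply. The best constant in Theorem 2 lies between 2 and 8. We also prove nothing about collusion, and learning one user's output may reveal much about the shared draw. Determining the threshold against a tracker that controls a given number of users is the main remaining question.

## Appendix

### Proof of Theorem 1

Number the outputs, and let $z_i$ be the smallest value that $Z_i$ can take. By independence, $Z=z$ has positive probability. Any possible outcome with the same counts has the same coordinate sum and is at least $z$ in each coordinate, so it equals $z$. By (1), each output used by $z$ occurs at least $1/t$ times. Hence $z$ is the required deterministic scheme.

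For the second assertion, let the users be the $\ell$-subsets of $\{1,\dots,2\ell\}$, each outputting a uniform element of itself. This channel is $1/k$-private with $2k=\binom{2\ell}{\ell}\le4^\ell$. Any supported assignment uses at least $\ell+1$ outputs, since otherwise some user would consist of unused outputs. Some used output therefore occurs at most $2k/(\ell+1)$ times, and $t\ge(\ell+1)/(2k)\ge(\log_2k)/(4k)$. □

### Proof of Lemma 1

(a) By (1), $\Pr[Z_i=o\mid x]\le tx_o$. Take expectations.

(b) Let $x$ be the vector of column masses of $C'$. The channels with these masses form a transportation polytope, whose vertices are deterministic assignments. Decompose $C'$ into vertices in polynomial time and draw one according to its coefficient. Given $C'$, the counts always equal $x$, so (1) equals $C'[i,o]/x_o\le t$. If $C'$ is hidden, the posterior is an average of such values. □

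### Proof of Lemma 2

Let column $o$ have mass $\Lambda>0$. The vector $kC[\cdot,o]/\Lambda$ lies in $[0,1]^I$ and has sum $k$. It is therefore a convex combination, computable in polynomial time, of indicators of $k$-subsets of its support. Multiplying the coefficients by $\Lambda/k$ gives the weights. Note that $\sum_{B\ni i}w_B=1$ for every $i$.

Round the numbers $k^2w_B$ by Beck–Fiala and take that many copies of each set. Each user now occurs between $k^2-k$ and $k^2+k$ times. Keep each copy independently with probability $(1+\varepsilon/2)L/k^2$. A user's count falls outside $[L,(1+\varepsilon)L]$ with probability $\exp(-\Omega(\varepsilon^2L))$. This event shares variables with at most $2k^3$ others. Since $L\ge k^{1/4}$, the local lemma applies for large $k$. □

### Proof of Lemma 3

We may assume that $G$ is loopless and has at least two vertices. Let $d(A)$ count the edges leaving a vertex set $A$. To *lift* edges $vu$ and $uw$ is to replace them by an edge $vw$. Orienting $vw$ orients the original path and contributes 0 to $\mathrm{net}(u)$.

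We solve a more general problem. An *instance* is a loopless multigraph with a root $z$, whose edges are already oriented, and an integer target $\tau(v)$ at every other vertex. The targets satisfy

$$|\tau(v)|<2q,\qquad\tau(v)\equiv d(v)\pmod2,\qquad\mathrm{net}(z)+\sum_v\tau(v)\equiv0\pmod{2q},$$

and at most one is negative. At most one vertex $u\ne z$, with target 0, is *marked*. The other non-root vertices are *live*, and there are at least two of them. A set avoiding $z$ is *large* if it contains at least two live vertices and omits at least one. We require the following, ignoring the conditions on $u$ when no vertex is marked.

1. $d(z)\le8q+1$, and at most half of the edges of $u$ go to $z$.
2. For live $v$, both $d(v)$ and $d(\{v,u\})$ are at least $6q+\tau(v)$ if $\tau(v)\ge0$, and at least $4q+|\tau(v)|$ otherwise.
3. $d(A)\ge8q$ for every large $A$.

The task is to complete the orientation so that $\mathrm{net}(v)\equiv\tau(v)\pmod{2q}$ for all $v\ne z$. The lemma is the case of an added isolated root, with $\tau(v)\in[0,2q)$ congruent to $\beta(v)$ modulo $q$ and to $d(v)$ modulo 2. We apply the first of the following cases that holds.

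*Case A: some large set has $d(A)\le8q+1$.* Choose a large $A$ minimising $d(A)$. Contract it to a live vertex whose target is $\sum_{v\in A}\tau(v)$ reduced to $[0,2q)$. Both $A$ and $A\cup\{u\}$ are large, so condition 2 holds at the new vertex. The other conditions are inherited. Solve this instance.

Next, in the original graph, contract the complement of $A$ to a root, with its edges oriented as just found. If $u\in A$, then $d(A\setminus\{u\})\ge d(A)$, so at most half of the edges of $u$ go to the new root. The other conditions are again inherited. Solve this instance and combine the two orientations.

In the remaining cases every large set has $d(A)\ge8q+2$.

*Case B: a vertex $u$ is marked.* Its degree is even, say $2h$.

Suppose some $v$ is joined to $u$ by at least $h$ edges. Lift every other edge of $u$ with one of these. An even number of edges $uv$ remain, and none remain if $v=z$. Orient them in opposite pairs and delete $u$. A lifted edge at $z$ inherits its orientation. The new graph is the old one with $u$ contracted into $v$, and $d(z)$ is unchanged, so the conditions hold.

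Otherwise every neighbour has at most $h-1$ edges to $u$. Lift two edges going to different neighbours. Each neighbour still has at most half of the edges of $u$, so $d(\{v,u\})\ge d(v)$ and conditions 1 and 2 hold. Cuts lose at most two edges, so condition 3 holds.

*Case C: there are exactly two live vertices $v,w$.* They are joined by $(d(v)+d(w)-d(z))/2\ge q-\frac12$ edges, hence by at least $q$. By orienting these edges, we can give $\mathrm{net}(v)$ any residue modulo $2q$ with the parity of $d(v)$. Choose $\tau(v)$. The congruence at $w$ follows from the sum condition.

*Case D: there are at least three live vertices.* Every pair of live vertices is large. For live $x$, the complement of $\{z,x\}$ is also large, so $d(\{z,x\})>d(z)$. Thus more than half of the edges of $x$ go to live vertices. If some live vertex has target 0, mark it. These observations give conditions 1 and 2.

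Otherwise let $x$ be the vertex with negative target. If there is none, choose any live $x$ and subtract $2q$ from its target, which preserves condition 2. Take an edge from $x$ to a live vertex $y$, so that $\tau(y)>0$. Orient it from $y$ to $x$, remove it, decrease $\tau(y)$ by 1 and increase $\tau(x)$ by 1. If $\tau(x)$ is still negative, the conditions hold. If it is 0, mark $x$. Sets that were large still have at least $8q+1$ edges leaving them, which again gives conditions 1 and 2.

For the running time, suppose there are $n$ live vertices. The set in Case A is found by $O(n^3)$ minimum cut computations. That case produces instances with $n_1,n_2\ge2$ live vertices, where $n_1+n_2=n+1$, so it occurs fewer than $n$ times in all. Every other step finishes an instance, removes an edge or a vertex, or marks a vertex. □

### Proof of Lemma 4

Let there be $n$ columns. Give each pair of distinct columns the capacity $c(a,b)=\lambda\sum_iX[i,a]X[i,b]$. Every cut has capacity at least 10.

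Let $q$ be the least odd integer with $q\ge n^2$, and join $a$ to $b$ by $\lfloor0.9\,q\,c(a,b)\rfloor$ edges. Every cut of this multigraph has at least $9q-n^2\ge8q$ edges.

Put $\sigma_a=y_a+\sum_iX[i,a]$. These numbers have an integer sum. Choose integers $\beta_a$ with $|\beta_a-q\sigma_a|<1$ and $\sum_a\beta_a=q\sum_a\sigma_a$. Apply Lemma 3 and send $1/q$ along each oriented edge. The net outflow at $a$ is $\beta_a/q$ modulo 1.

The errors $\sigma_a-\beta_a/q$ sum to zero and have total absolute value at most 1. By max-flow min-cut, they can be routed within the unused capacities $0.1c$. We obtain an antisymmetric flow $f$ with $|f|\le c$ such that every $\sigma_a-\sum_bf(a,b)$ is an integer. Set

$$X'[i,a]=X[i,a]-\lambda\sum_{b\ne a,\ c(a,b)>0}X[i,a]\,X[i,b]\,\frac{f(a,b)}{c(a,b)}.$$

Antisymmetry preserves the row sums. Each entry changes by at most $\lambda X[i,a]$, and column $a$ loses exactly $\sum_bf(a,b)$. □

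### Proof of Lemma 5

We extract one block whose residents belong to no other remaining set. We then repeat from scratch on the remaining sets. These still have all their $k$ members, so losses do not accumulate, and the resident sets are disjoint.

Scan the remaining sets. Whenever a set has at least $k/2$ members without a provisional home, make it their provisional home. Let $A$ be the set of users who receive one. Every remaining set has at least $k/2$ members in $A$.

For a nonempty sublist $F$, let $W(F)$ consist of the users of $A$ all of whose remaining sets lie in $F$. Put

$$\partial F=\sum_{B\in F}\bigl|(B\cap A)\setminus W(F)\bigr|.$$

Start with $F$ equal to the whole remaining list, for which $\partial F=0$. We maintain $\partial F\le\varepsilon k$.

Suppose $F$ splits into nonempty $F',F''$ with fewer than $\varepsilon k/(2L)$ users of $W(F)$ belonging to both. Such a split can be found by a hypergraph minimum cut. Each user lies in at most $2L$ sets, so

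$$\partial F'+\partial F''\le\partial F+\varepsilon k\le2\varepsilon k.$$

Replace $F$ by a part with $\partial\le\varepsilon k$.

When no such split exists, make $F$ a block with residents $W(F)$, who keep their provisional homes. Item 3 holds by construction. Items 1 and 2 hold because each set of $F$ has at most $\varepsilon k$ members in $A\setminus W(F)$. □

### Proof of Lemma 6

Try to assign each unplaced guest to a block containing one of its sets, with at most $D$ guests per block. If this succeeds, make these guests whole and stop. Otherwise Hall's theorem gives a nonempty set $T$ of blocks and more than $D|T|$ unplaced guests all of whose sets lie in $T$. We then place a nonempty set of guests with weights at most $\gamma/L$ and integer block totals, and repeat.

*The case $(1,2)$.* Suppose Hall's theorem gives $n>|T|$ guests. Join each to the blocks of its $L$ sets, with multiplicity. This multigraph has $(2p-1)n>(p-1)(n+|T|)$ edges. By Alon–Friedland–Kalai, it has a nonempty edge set with all degrees divisible by $p$. Each guest has degree 0 or $p$ in it. Give each selected edge weight $1/p\le2/L$. This places the guests of degree $p$, and each block receives an integer.

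*The case $(40,4)$.* Let $s_i(T)$ be the fraction of the sets of guest $i$ that lie in $T$, and put

$$g(T)=\sum_{i\text{ unplaced}}\max\{2s_i(T)-1,\,0\}.$$

We shrink $T$ while maintaining $g(T)>40(|T|-1)$, which holds initially.

Let $G_T$ consist of the unplaced guests with $s_i(T)>1/2$. It is nonempty because $g(T)>0$. Define a channel from $G_T$ to $T$ by $X[i,F]=s_i(\{F\})/s_i(T)$.

Suppose some partition into nonempty $T',T''$ has $\sum_iX[i,T']X[i,T'']<10$. Guests outside $G_T$ contribute nothing to $g(T)$, $g(T')$ or $g(T'')$. Hence

$$g(T)-g(T')-g(T'')\le\sum_{i\in G_T}2\min\{s_i(T'),s_i(T'')\}\le4\sum_{i\in G_T}X[i,T']X[i,T'']<40.$$

It follows that $g(T')+g(T'')>40(|T'|-1)+40(|T''|-1)$. One part therefore satisfies the invariant, and we pass to it. Such a partition is found by a weighted minimum cut.

When none remains, apply Lemma 4 with $\lambda=1$ and $y=0$. The block totals become integers, and $X'[i,F]\le4s_i(\{F\})$. Spread $X'[i,F]$ evenly over the sets of $i$ in $F$. Each receives at most $4/L$. □

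### Proof of Theorem 3

If $k=\lfloor1/t\rfloor$ is below an absolute constant, choose $K$ so that $Kt\ge1$ and sample independently from $C$. Assume now that $k$ is large.

Let $r=\lceil20/\delta\rceil$, so that $20\le r\le21\sqrt{k+1}$. Take $w$ and $\mathcal B$ from Lemma 2 with $\varepsilon=1/20$. Colour the users with $r$ colours so that every set of $\mathcal B$ has at least $k/(2r)$ users of each colour. A uniform colouring fails on a given set with probability at most $re^{-k/(8r)}$, and each set meets at most $2Lk$ others, so the local lemma applies.

*Forming groups.* Independently for each admissible $B$, create a Poisson number of copies with mean $rw_B$. Each user lying in some copy joins one of them, uniformly and independently. User $i\in B$ joins a copy of $B$ with probability $(1-e^{-r})w_B$.

Call a copy *small* if fewer than $k/(16r)$ users join it. By Poisson size-biasing, the expected number of small copies of $B$ is $rw_B$ times the probability that one added copy of $B$ is small.

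Each member of the added copy lies in $1+\mathrm{Poisson}(r)$ copies, which exceeds $4r$ with probability at most $e^{-r}$. By Markov's inequality, except with probability $2e^{-r}$, at least $k/2$ members lie in at most $4r$ copies. These members join the added copy independently, each with probability at least $1/(4r)$. By a Chernoff bound, it is then small with probability at most $e^{-k/(64r)}$.

Thus, for large $k$, user $i$ joins a copy of $B$ that is not small with probability at least

$$\bigl(1-e^{-r}-2re^{-r}-re^{-k/(64r)}\bigr)w_B\ge(1-1/r)\,w_B.$$

*Withdrawing a colour.* Choose a colour uniformly and independently, and withdraw its users from their groups. Keep the groups that still have at least $k/(32r)$ members. Each kept group outputs its label.

Given the groups, user $i$ is withdrawn with probability $1/r$. More than half of its group is withdrawn with probability at most $2/r$. So $i$ ends in a kept copy of $B$ with probability at least $(1-4/r)w_B\ge(1-\delta)w_B$. Summing over the sets with label $o$ gives (2).

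*The leftover users.* They include a whole colour class. Consider the channel in which each of them chooses uniformly among its sets in $\mathcal B$. Its entries are at most $1/L$ and its columns have mass at least $k/(4rL)$, so it is $(4r/k)$-private. Add together the columns with equal labels and apply Proposition 1. This gives an integral $(4K_1r/k)$-private channel on the leftover users, supported by $C$.

Together with the kept groups, we obtain an integral channel on all users. For every outcome of the random choices, its threshold is at most $\max\{32,4K_1\}\,r/k=O(t/\delta)$. Lemma 1(b) completes the proof. □

### Proof of Theorem 4

Start with the users and outputs from the second part of the proof of Theorem 1. There are at most $4^\ell\le\sqrt k$ such users. For each output $o\in\{1,\dots,2\ell\}$, add $k$ *helpers*. Helper $h$ outputs $o$ with probability $1/\ell$, and otherwise a new output $a_h$, which we regard as its true configuration. For each $h$, add $k$ users who always output $a_h$. Every column has at least $k$ maximal entries, so the channel is $1/k$-private.

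In a supported scheme, the count of $a_h$ reveals whether $h$ has switched. Let $n_o$ be the number of helpers who switch to $o$. A visit showing $o$ has at most $n_o+\sqrt k$ possible authors, so $n_o\ge1/t'-\sqrt k$ whenever $o$ occurs. At least $\ell+1$ of these outputs occur. Hence, in every outcome,

$$\sum_on_o\ge\ell\,(1/t'-\sqrt k).$$

By (2), each helper switches with probability at most $1-(1-\delta)(1-1/\ell)\le\delta+1/\ell$. The expectation of the left side is therefore at most $2\ell k(\delta+1/\ell)$. This gives $1/t'\le2k(\delta+1/\ell)+\sqrt k$. □

### Proof of Corollary 1

By Lemma 1(a), the marginals of the assumed randomisation are feasible for the linear program. An optimal solution $R$ thus has usability at least $u$. Apply Theorem 3 to $C=RP$.

A user $i$ who is assigned output $o$ adopts configuration $s$ with probability $R[i,s]P[s,o]/C[i,o]$. Since $P$ is deterministic, the program then outputs $o$. Overall, user $i$ adopts $s$ with probability at least $(1-\delta)R[i,s]$, and never does so if $R[i,s]=0$. This proves the first assertion.

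If $P$ is the identity, the outputs of any other program form a randomised function of the table of configurations. Each resulting posterior is an average of posteriors that satisfy the bound. □
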